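# Circulant and Skew-circulant Preconditioners and Relative Rational Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an $n$-by-$n$ Toeplitz matrix $A_n=\frac12(C_n+S_n)$, preconditioned by its circulant part $C_n$ or its skew-circulant part $S_n$. For skew-Hermitian type matrices generated by a function in the Wiener class, Chan and Jin showed that the preconditioned matrix is the identity plus a matrix of small norm plus a matrix of bounded rank. We determine the least possible rank for every complex Toeplitz matrix for which $C_n$ and $S_n$ are invertible. For small tolerances, and up to absolute constant factors in the rank and the tolerance, it is the least degree of a rational function that matches the eigenvalues of $C_n$ and $S_n$ up to a factor whose logarithm has small mean oscillation. This gives a necessary and sufficient condition for clustering. For skew-Hermitian type matrices, we also raise the exponent in the superlinear convergence bound of Chan and Jin by one, and we find the infinitely differentiable generating functions for which clustering is uniform in the diagonal entry.

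**Abbreviated Title.** Circulant Preconditioners and Rational Approximation

**Key Words.** Toeplitz matrix, circulant matrix, skew-circulant matrix, preconditioned conjugate gradient method, rational approximation

## §1 Introduction.

Let $A_n=[a_{k-j}]_{j,k=0}^{n-1}$ be a complex Toeplitz matrix. It splits as
$$A_n=\tfrac12(C_n+S_n),\tag{1}$$
where $C_n$ is circulant, $S_n$ is skew-circulant, and their first rows are $(a_0,\ a_1\pm a_{1-n},\dots,a_{n-1}\pm a_{-1})$. The matrix is of *skew-Hermitian type* if $a_0$ is real and $a_{-k}=-\bar a_k$ for $k>0$. Such matrices arise from hyperbolic equations, and a small $a_0$ corresponds to a long time step. We ask how well $P_n=C_n$ and $P_n=S_n$ precondition the system $A_nx=b$.

Circulant preconditioning goes back to Strang [19] and Chan and Strang [6], and the matrix $C_n$ to Chan [3]. Chan and Jin [4] treated skew-Hermitian type matrices with $a_0\ne0$ and $\sum|a_k|<\infty$. Their main theorem says that for large $n$,
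$$P_n^{-1}A_n=I+M_n+L_n,\qquad \|M_n\|_2\le\varepsilon,\tag{2}$$
where the rank of $L_n$ is bounded in terms of $\varepsilon$ and the generating function. For these or related preconditioners, clustering was later proved for positive functions with uniformly convergent Fourier series [7], for continuous complex functions without zeros [8], for rational functions [17], and for certain functions with zeros [5]. Yeung and Chan [21] showed that a jump destroys the cluster for T. Chan's preconditioner. The problem of minimizing the rank is studied in [20]. The proof in [4] splits $A_n-P_n$ and then multiplies by $P_n^{-1}$. It gives only a sufficient condition, and it loses a factor $\|P_n^{-1}\|_2$.

In this paper we compare the least rank $r_n(\varepsilon)$ possible in (2) with the degree $d_n(\varepsilon)$ needed in a scalar rational approximation problem. Assuming only that $C_n$ and $S_n$ are invertible, we prove that
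$$r_n(K\varepsilon)\le d_n(\varepsilon),\qquad d_n(K\varepsilon)\le K\,r_n(\varepsilon),\qquad 0<\varepsilon\le\varepsilon_0,$$
where $K$ and $\varepsilon_0$ are absolute constants. No generating function is needed, and no norm or condition number enters. The main work lies in the second inequality.

The closest models for this result concern infinite matrices. They are the theorem of Adamyan, Arov and Krein [1] on singular values of Hankel operators, and the theorem of Helson and Sarason [14] on positive weights for which past and distant future are asymptotically orthogonal. A finite analogue of [1] for positive semidefinite Hankel matrices is given in [16]. Our result concerns relative errors and complex weights, and it holds at each finite order.

We prove the two inequalities and the resulting criterion for clustering in §2. In §3 we improve the convergence rate given in [4]. In §4 we apply the criterion to an unbounded generating function and to the limit $a_0\to0$.

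## §2 Spectrum of the Preconditioned System.

We identify $\mathbb C^n$ with the space $\mathcal P$ of polynomials of degree less than $n$. Norms without subscript are Euclidean or spectral norms. Put
$$X=\{z:z^n=1\},\qquad Y=\{z:z^n=-1\},\qquad \Gamma=X\cup Y,\qquad w(z)=\sum_{|k|<n}a_kz^{-k}.$$
For $u\in\mathcal P$ we have $\|u\|^2=\frac1n\sum_X|u|^2=\frac1n\sum_Y|u|^2$.

Given a function $v$ on $\Gamma$, let $C[v]u$ and $S[v]u$ be the elements of $\mathcal P$ that agree with $vu$ on $X$ and on $Y$ respectively. Then $C[v]$ is circulant, $S[v]$ is skew-circulant, and $D[v]=C[v]-S[v]$ is Toeplitz. Reduction modulo $z^n\mp1$ shows that $C_n=C[w]$ and $S_n=S[w]$. Thus both are invertible exactly when $w$ has no zero on $\Gamma$. This always holds for skew-Hermitian type matrices with $a_0\neq0$, because $\operatorname{Re}w=a_0$.

An *arc* of $\Gamma$ is a set of cyclically consecutive points. For $\varphi:\Gamma\to\mathbb C$, let $\varphi_I$ be the mean of $\varphi$ on the arc $I$, and put
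$$\|\varphi\|_*=\max_I\frac1{|I|}\sum_{z\in I}|\varphi(z)-\varphi_I|\ \le\ 2\max|\varphi| .$$
The degree of a rational function is its number of poles on the Riemann sphere, counted with multiplicity.

**Definition.** Let $d_n(\varepsilon)$ be the least degree of a rational function $R$ such that
$$w=Re^{\varphi}\ \text{ on }\Gamma\qquad\text{for some }\varphi\text{ with }\|\varphi\|_*\le\varepsilon .$$
Let $r_n(\varepsilon)$ be the least rank of $L_n$ in (2), that is, the number of singular values of $P_n^{-1}A_n-I$ that exceed $\varepsilon$.

We shall show that

I. an approximation of degree $d$ gives a splitting (2) of rank at most $d$;

II. a splitting (2) of rank $r$ gives an approximation of degree $O(r)$;

III. the spectra of both normalized preconditioned matrices are clustered around one if and only if $d_n(\varepsilon)$ stays bounded for each $\varepsilon$.

All constants implied by $O(\cdot)$ in this section are absolute. We write $[z,\zeta]=1+n|z-\zeta|$, so that $\sum_{z\in\Gamma}[z,\zeta]^{-3/2}=O(1)$.

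By Lagrange interpolation, the values of $u\in\mathcal P$ on $Y$ are mapped to its values on $X$ by the unitary Cauchy matrix
$$U_{xy}=\frac{2y}{n(y-x)},\qquad x\in X,\ y\in Y .$$
The modulus $|U_{xy}|$ is comparable to $1/[x,y]$, and it is at least $2/\pi$ when $x$ and $y$ are neighbours. If inputs are described by their values on $Y$ and outputs by their values on $X$, then $I$, $D[v]$ and $C[v]^{-1}S[v]$ have the matrices
$$U,\qquad \big[(v(x)-v(y))U_{xy}\big],\qquad U[v]:=\Big[\frac{v(y)}{v(x)}U_{xy}\Big].$$

With $Z=C_n^{-1}S_n$, we get from (1)
$$C_n^{-1}A_n-I=\tfrac12(Z-I),\qquad S_n^{-1}A_n-I=\tfrac12(Z^{-1}-I).$$
If $\|(Z-I)u\|\le\varepsilon\|u\|$ with $\varepsilon\le\frac12$, then $\|(Z^{-1}-I)Zu\|\le2\varepsilon\|Zu\|$. The same holds with $Z$ and $Z^{-1}$ interchanged. For either choice of $P_n$, it therefore suffices to count the singular values of $Z-I$, which are those of $U[w]-U$.

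For claim I we need two lemmas. Parts (a) and (b) of the first are classical properties of Loewner matrices.

**Lemma 1.** *(a) If $R$ is rational, then the matrix $[(R(x)-R(y))U_{xy}]$, restricted to points that are not poles, has rank at most $\deg R$.*

*(b) If $\operatorname{rank}D[v]\le\rho$, then $v$ agrees with a rational function of degree at most $\rho$ at all but $6\rho$ points of $\Gamma$.*

*(c) Let $v,w$ have no zeros on $\Gamma$, and let $w=Rv$ at all but $m$ points, where $R\not\equiv0$ is rational. Then $\operatorname{rank}(U[w]-U[v])\le\deg R+m$. Moreover $w=\tilde Rve^{\varphi}$ on all of $\Gamma$, with $\deg\tilde R\le\deg R+m$ and $\max|\varphi|$ as small as we wish.*

**Proof.** (a) If $R=p/q$ in lowest terms, then $(p(x)q(y)-p(y)q(x))/(x-y)$ is a polynomial of degree less than $\deg R$ in $x$.

(b) We may assume $n>3\rho$. A linear relation among $\rho+1$ columns reads $\sum_i c_i(v(x)-v(y_i))/(x-y_i)=0$. Clearing denominators gives $vq=p$ on $X$, where $q\not\equiv0$ and $\deg p,\deg q\le\rho$. Put $R=p/q$ and discard the zeros of $q$. By (a), the remaining matrix $[(R(y)-v(y))U_{xy}]$ has rank at most $2\rho$. It has more than $2\rho$ rows, and no minor of a Cauchy matrix vanishes. Hence at most $2\rho$ of its columns are nonzero.

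(c) Outside $m$ rows and columns, $U[w]-U[v]$ has entries $(R(y)-R(x))U_{xy}v(y)/w(x)$, so (a) gives the rank bound. Any zeros or poles of $R$ on $\Gamma$ are among the $m$ exceptional points, and we move them slightly off $\Gamma$. We then correct the value at each exceptional point $\gamma$ by a factor $(z-\gamma+t\lambda)/(z-\gamma+t)$. This factor equals $\lambda$ at $\gamma$ and tends to $1$ elsewhere as $t\to0$. $\square$

The next proof uses the conjugation argument of Coifman, Rochberg and Weiss [11].

**Lemma 2.** *There is an absolute constant $\delta>0$ such that $\|U[e^\varphi]-U\|=O(\|\varphi\|_*)$ whenever $\|\varphi\|_*\le\delta$.*

**Proof.** Repeated doubling of arcs gives
$$|\varphi_I-\varphi_J|=O\big(\|\varphi\|_*\log(2|J|/|I|)\big),\qquad I\subset J. \tag{3}$$
Hence $|e^{\varphi(y)-\varphi(x)}|=O([x,y]^{1/2})$ if $\delta$ is small.

Divide the unit circle into cells of length $\pi/n$ centred at the points of $\Gamma$, and extend $\varphi$ to a step function $\Phi$. An interval either meets at most two cells or covers a third of the union of the cells it meets. So the BMO seminorm of $\Phi$ is $O(\|\varphi\|_*)$. Let $\Pi$ be the Riesz projection, whose kernel is $\zeta/(\zeta-z)$. By the John–Nirenberg and Hunt–Muckenhoupt–Wheeden theorems, $e^{-\Phi}\Pi e^{\Phi}$ has norm $O(1)$ on $L^2$ when this seminorm is below an absolute constant, see [13, Ch. VI].

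Let $\chi_z$ be the $L^2$-normalized indicator of the middle half of the cell at $z$. Then
$$\langle e^{-\Phi}\Pi e^{\Phi}\chi_y,\chi_x\rangle=e^{\varphi(y)-\varphi(x)}\big(\tfrac18U_{xy}+O([x,y]^{-2})\big).$$
The error matrix has absolute row and column sums $O(1)$. Thus $\|U[e^\varphi]\|=O(1)$ for all $\varphi$ with $\|\varphi\|_*\le\delta$. Now apply Schwarz's lemma to $U[e^{t\varphi}]-U$ on the disc $|t|\le\delta/\|\varphi\|_*$. $\square$

Lemmas 1(c) and 2 together give claim I.

**Theorem 1.** *There are absolute constants $K,\varepsilon_0>0$ such that $r_n(K\varepsilon)\le d_n(\varepsilon)$ whenever $C_n$ and $S_n$ are invertible and $0<\varepsilon\le\varepsilon_0$.*

For claim II we need three more lemmas. Let $\Delta_z$ be the closed disc with centre $z$ and radius $4/n$.

**Lemma 3.** *Let $\nu$ be a compactly supported complex measure in the plane with total variation $m$. Let $\hat\nu(\zeta)=\int d\nu(c)/(\zeta-c)$ and $\lambda>0$. Of the points $z\in\Gamma$ at distance at least $5/n$ from the support, all but $O(m/\lambda)$ satisfy $|\hat\nu|\le\lambda n$ on $\Delta_z$.*

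*In particular, if $Q\not\equiv0$ is rational, then for all but $O(\deg Q)$ points $z\in\Gamma$, the function $Q$ has no zero or pole in $\Delta_z$ and $|Q/Q(z)-1|\le\frac12$ there.*

**Proof.** On $\Delta_z$ we have $|\hat\nu'|\le25\int|z-c|^{-2}d|\nu|(c)$, and these bounds have sum $O(mn^2)$. Hence $|\hat\nu'|\le\lambda n^2/16$ on all but $O(m/\lambda)$ of the discs.

On the unit circle, off the support, $|\hat\nu|$ is bounded by a sum of eight terms $|h|$. Here $h(\zeta)=\int d\sigma(c)/(1-c\zeta)$, and $\sigma$ is a positive measure of mass at most $m$ on the closed unit disc. Each $h$ has nonnegative real part in the disc. By Kolmogorov's inequality [13, Ch. III], the part of the circle where $|h|>t$ has length $O(m/t)$. So all but $O(m/\lambda)$ of the discs contain a point where $|\hat\nu|\le\lambda n/2$. The first assertion follows. For the second, take $\hat\nu=Q'/Q$ and $\lambda=1/12$. $\square$

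The next lemma is an indefinite form of Carathéodory's representation of Toeplitz forms. Its method belongs to the Iohvidov–Krein theory [15].

**Lemma 4.** *Let $\mathcal T$ be a nondegenerate Hermitian form on $\mathcal P^m$ with at most $r$ negative squares. Suppose that $\mathcal T(zu,zu)=\mathcal T(u,u)$ whenever $u,zu\in\mathcal P^m$. Then*
$$\mathcal T(u,u)=\sum_{l=1}^N|\gamma_l^Tu(\zeta_l)|^2+\mathcal T_0(u,u),$$
*where $N\le mn$, $|\zeta_l|=1$, $0\neq\gamma_l\in\mathbb C^m$ and $\operatorname{rank}\mathcal T_0\le3r$.*

**Proof.** By Witt's extension theorem, the isometry $u\mapsto zu$ extends to a $\mathcal T$-unitary operator $V$ on $\mathcal P^m$. Choose a maximal family of eigenvectors $e_1,\dots,e_N$ of $V$ with $\mathcal T(e_k,e_l)=\delta_{kl}$. Their eigenvalues $\zeta_l$ have modulus one. Writing $u=\sum_kV^ku_k$ with constant vectors $u_k$, we get
$$\mathcal T(u,e_l)=\sum_k\zeta_l^k\,\mathcal T(u_k,e_l)=\gamma_l^Tu(\zeta_l).$$
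It remains to show that the $\mathcal T$-orthogonal complement $\mathcal E$ of the $e_l$ has dimension at most $3r$. This space is nondegenerate and invariant, has $r'\le r$ negative squares, and contains no positive eigenvector.

Pontryagin's theorem [15] states that a unitary operator on such a space has an invariant nonpositive subspace $\mathcal L$ of dimension $r'$. The orthogonal complement $\mathcal M$ of $\mathcal L$ in $\mathcal E$ is invariant and nonnegative, and has dimension $\dim\mathcal E-r'$. By the Cauchy–Schwarz inequality, the null vectors of $\mathcal M$ form an invariant subspace $\mathcal M_0\subset\mathcal L$. On the Hilbert space $\mathcal M/\mathcal M_0$, the operator $V$ is unitary and hence diagonalizable.

Let $\mathcal K$ be the root subspace of $V|_{\mathcal M}$ for an eigenvalue $\zeta$. The range of $(V-\zeta)|_{\mathcal K}$ lies in $\mathcal K\cap\mathcal M_0$. So does its kernel, since there is no positive eigenvector. Thus $\dim\mathcal K\le2\dim(\mathcal K\cap\mathcal M_0)$. Summing over $\zeta$ gives $\dim\mathcal M\le2r$. $\square$

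To use this lemma, put for $\zeta=e^{it}$ and $z=e^{i\theta}$
$$\psi_\zeta(z)=\tfrac12\sin nt\,\cot\frac{t-\theta}2=i\sin nt\,\Big(\frac{\zeta}{\zeta-z}-\frac12\Big).$$
For fixed $z\in\Gamma$, this extends continuously to $\zeta=z$, and $|\psi_\zeta(z)|\le n$. We have $\langle D[v]p,q\rangle=\frac1n\sum_\Gamma z^nvp\bar q$ and $D[1]=0$. On the circle, $z^np\bar q$ is a polynomial of degree less than $2n$. Interpolating it on $\Gamma$ gives
$$\langle D[\psi_\zeta]p,q\rangle=p(\zeta)\overline{q(\zeta)},\qquad p,q\in\mathcal P.\tag{4}$$

The following lemma removes all dependence on condition numbers. The factorization in its proof is a rational case of that of Dijksma, Langer, Luger and Shondin [12]. The orthogonality relation is the one behind Clark's bases, see [2, 10].

**Lemma 5.** *Let $w$ have no zero on $\Gamma$, and let $U[w]$ have at most $r$ singular values greater than $2$. Then there are a zero-free function $v$ on $\Gamma$ and a rational function $R\not\equiv0$ of degree $O(r)$ such that $\|U[v]\|\le3$ and $w=Rv$ at all but $O(r)$ points.*

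**Proof.** Choose $\tau\in[4,5]$ so that $T=\tau C_nC_n^*-S_nS_n^*=C_n(\tau I-ZZ^*)C_n^*$ is invertible. It has at most $r$ negative eigenvalues. Also $T=D[W]$, where $W=\tau|w|^2$ on $X$ and $W=|w|^2$ on $Y$. By Lemma 4, (4) and Lemma 1(b), $W$ agrees with
$$F=R_0+\sum_l\mu_l\psi_{\zeta_l},\qquad \mu_l>0,\quad \deg R_0=O(r),$$
on sets $X'\subset X$ and $Y'\subset Y$ that omit $O(r)$ points. Replacing $R_0(z)$ by $\frac12\big(R_0(z)+\overline{R_0(1/\bar z)}\big)$, we make it real on the circle. We move the $\zeta_l$ slightly, so that they are distinct and avoid $\Gamma$ and the poles of $R_0$. Then $F$ is rational, and we can retain
$$W/1.1\le F\le1.1\,W\quad\text{on }X'\cup Y'.\tag{5}$$
If $Y'$ is empty, we take $R=1$ and go to the last paragraph of the proof.

The function $\Phi=F\tan(n\theta/2)$ is rational in $z$ and real on the circle. Call a pole *regular* if it is simple, lies on the circle, and $\Phi$ passes there from positive to negative values as $\theta$ increases. The points of $Y'$ are regular poles. So are the $\zeta_l$, because $\sin nt\,\tan(nt/2)>0$ for $e^{it}\notin\Gamma$. The remaining poles therefore have total multiplicity $O(r)$.

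Let $\alpha_1<\beta_1<\alpha_2<\beta_2<\cdots$ be the sign changes of $\Phi$ in one period, with $\Phi\le0$ on each $(\alpha_k,\beta_k)$. Put
$$\Phi_0(\theta)=\prod_k\frac{\sin\frac12(\beta_k-\theta)}{\sin\frac12(\alpha_k-\theta)}=c+\sum_km_k\cot\frac{\alpha_k-\theta}2 .$$
This function has the same sign as $\Phi$, so $m_k>0$, and $Q=\Phi/\Phi_0$ is nonnegative on the circle. Each regular pole of $\Phi$ is some $\alpha_k$ and cancels in $Q$. Each $\beta_k$ is a zero of $\Phi$ or a pole that is not regular. Hence $\deg Q=O(r)$. By the Fejér–Riesz theorem, $Q=|R|^2$ on the circle with $\deg R=O(r)$. We delete the zeros and poles of $R$ from $X'$ and $Y'$.

Now $\Phi_0=F_0\tan(n\theta/2)$ with $F_0=F/Q$. Each $y\in Y'$ is a pole of $\Phi_0$ with coefficient $m_k=F_0(y)/n$. Each $x=e^{is}\in X'$ is a zero with $\Phi_0'(s)=nF_0(x)/2$. The identity
$$\frac{\Phi_0(s)-\Phi_0(s')}{\sin\frac12(s-s')}=\sum_k\frac{m_k}{\sin\frac12(\alpha_k-s)\,\sin\frac12(\alpha_k-s')}$$
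and its limit as $s'\to s$ show that the matrix with entries $\sqrt{m_k/(nF_0(x))}\,/\sin\frac12(\alpha_k-s)$ has orthonormal rows, indexed by $x\in X'$. Up to unimodular row and column factors, its columns belonging to $Y'$ form the matrix $\big[\sqrt{F_0(y)/F_0(x)}\,U_{xy}\big]$. This matrix thus has norm at most one.

Put $v=w/R$ on $X'\cup Y'$. By (5), the $X'\times Y'$ block of $U[v]$ has norm at most $1.1\sqrt5<3$. Taking $v$ large enough on $X\setminus X'$ and small enough on $Y\setminus Y'$ makes all other entries as small as we wish. $\square$

We can now prove the main result.

**Theorem 2.** *There are absolute constants $K,\varepsilon_0>0$ with the following property. Let $A_n$ be any complex Toeplitz matrix for which $C_n$ and $S_n$ are invertible, for instance any skew-Hermitian type matrix with $a_0\ne0$. Then for $P_n=C_n$ and for $P_n=S_n$,*
$$r_n(K\varepsilon)\le d_n(\varepsilon)\quad\text{and}\quad d_n(K\varepsilon)\le K\,r_n(\varepsilon),\qquad0<\varepsilon\le\varepsilon_0 .$$

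**Proof.** The first inequality is Theorem 1. For the second, suppose that $U[w]-U$ has at most $r$ singular values above $\varepsilon$. We must show that $d_n(O(\varepsilon))=O(r)$.

Polynomial interpolation gives $d_n<2n$, so we may assume that $r/n$ is below any fixed absolute constant. If $r=0$ and $n<6$, every ratio $w(y)/w(x)$ is $1+O(\varepsilon)$, and a constant $R$ suffices. So let $n\ge6$. Below, "nearly all points" means all but $O(r)$ points, and "nearly all $u$" means all $u$ in a subspace of codimension $O(r)$.

*Step 1. Reduction to a bounded matrix.* Take $v$ from Lemma 5. By Lemma 1(c), after multiplying $r$ by an absolute constant,
$$\|U[v]\|\le3,\qquad U[v]-U=M+L,\qquad\|M\|\le\varepsilon,\qquad\operatorname{rank}L\le r .$$
Then $\|L\|\le5$, so $\sum|L_{xy}|^2\le25r$, and only $O(r)$ entries of $L$ exceed $1/400$ in modulus. Call $x\in X$ *smooth* if $|v(y)/v(x)-1|\le1/100$ for both of its neighbours $y$. For $\varepsilon\le1/400$, nearly all $x$ are smooth.

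Let $y(x)$ be the point of $\Gamma$ that follows $x$. For smooth $x$ and any $x_0\in X$, we have $|v(x)|/[x,x_0]=O\big(|v(x_0)|\,|U[v]_{x_0,y(x)}|\big)$. The rows of $U[v]$ have norm at most $3$, so the Cauchy–Schwarz inequality gives
$$\sum_{x\text{ smooth}}\frac{|v(x)|}{[x,x_0]^2}=O(|v(x_0)|).\tag{6}$$

*Step 2. A quadrature formula.* Write $C,S,D$ for $C[v],S[v],D[v]$. The matrix $C^{-1}D$ has at most $r$ singular values above $\varepsilon$. Choose $\kappa\in[2\varepsilon,3\varepsilon]$ that is not one of its singular values, and consider on $\mathcal P^2$ the quadratic form
$$\mathcal T[p,q]=\kappa\big(\|p\|^2+\|C^*q\|^2\big)+2\operatorname{Re}\langle Dp,q\rangle .$$
In the variables $(p,C^*q)$, its eigenvalues are $\kappa\pm\sigma_j(C^{-1}D)$. So it is nondegenerate, it has at most $r$ negative squares, and
$$\mathcal T[p,q]\ge\varepsilon\big(\|p\|^2+\|C^*q\|^2\big)\quad\text{for nearly all }(p,q).\tag{7}$$
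Since $I$, $CC^*$ and $D$ are Toeplitz, Lemma 4 gives
$$\mathcal T[p,q]=\sum_{l=1}^N|\alpha_lp(\zeta_l)+\beta_lq(\zeta_l)|^2+\mathcal T_0[p,q],\qquad N\le2n,\quad\operatorname{rank}\mathcal T_0\le3r.\tag{8}$$

Let $(\mu,\omega)$ denote either of the pairs
$$\Big(\sum_l|\alpha_l|^2\delta_{\zeta_l},\ 1\Big),\qquad\Big(\sum_l|\beta_l|^2\delta_{\zeta_l},\ |v|\Big).$$
Put $\|u\|_X^2=\frac1n\sum_X\omega^2|u|^2$, and define $\|u\|_Y$ in the same way. For the first pair both norms equal $\|u\|$. For the second they are $\|C^*u\|$ and $\|S^*u\|=\|(C^{-1}S)^*C^*u\|$. In both cases $\|U[\omega]\|\le3$ and $\|u\|_Y\le3\|u\|_X$ for all $u$. By the diagonal blocks of (8) and by Step 1,
$$\int|u|^2d\mu\le3\varepsilon\|u\|_X^2\quad\text{and}\quad\|u\|_X\le2\|u\|_Y\qquad\text{for nearly all }u.\tag{9}$$

*Step 3. Few intervals carry a large mass.* Partition the circle into intervals $I_x$ of length $2\pi/n$ centred at the points $x\in X$. Let $H$ be the set of smooth $x$ with $\mu(I_x)>27\varepsilon\,\omega(x)^2/n$. We claim that $|H|=O(r)$.

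The Lagrange polynomial $\ell_x(\zeta)=x(\zeta^n-1)/(n(\zeta-x))$ has modulus at least $2/\pi$ on $I_x$. Define
$$G_{xx'}=\frac{\omega(x)}{\omega(x')}\,\frac1{\mu(I_x)}\int_{I_x}\ell_{x'}\frac{\bar\ell_x}{|\ell_x|}\,d\mu,\qquad x,x'\in H.$$
Then $G_{xx}\ge2/\pi$. For $\zeta\in I_x$ and $y=y(x)$, we have $\ell_{x'}(\zeta)=(\zeta^n-1)x'U_{x'y}/(2y)+O([x,x']^{-2})$. As $x$ is smooth, it follows that
$$G_{xx'}=g_x\,x'\,U[\omega]_{x',y(x)}+O\big(|U[\omega]_{x',y(x)}|/[x,x']\big),\qquad g_x=O(1).$$
By the Cauchy–Schwarz inequality, the error matrix has absolute row and column sums $O(1)$. Hence $\|G\|=O(1)$.

For $u=\sqrt n\sum_{x\in H}c_x\ell_x/\omega(x)$ we have $\|u\|_X=\|c\|$. The Cauchy–Schwarz inequality on each $I_x$ gives $\int|u|^2d\mu\ge27\varepsilon\|Gc\|^2$. By (9), only $O(r)$ singular values of $G$ exceed $1/3$. Thus
$$\tfrac2\pi|H|\le\operatorname{tr}G\le\sum_j\sigma_j(G)\le O(r)+\tfrac13|H|,$$
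which proves the claim.

Call $x$ *good* if it is smooth and belongs to neither of the two sets $H$, and *bad* otherwise. We use the same words for $I_x$ and for the indices $l$ with $\zeta_l\in I_x$. There are $O(r)$ bad points, and
$$\sum_{\zeta_l\in I_x}|\alpha_l\beta_l|\le27\varepsilon|v(x)|/n\qquad\text{for good }x.\tag{10}$$

*Step 4. There are only $O(r)$ bad indices.* By the Fejér–Riesz theorem, there is $\rho\in\mathcal P$ with $|\rho|^2=\frac{\pi^2}4\sum_{x\text{ bad}}|\ell_x|^2$ on the circle. Then $|\rho|\ge1$ on the bad intervals. Since $\sum_\Gamma|\ell_x|^2=2$, we have $|\rho|\le1/30$ at nearly all points of $\Gamma$.

For $u\in\mathcal P$, comparison of values on $\Gamma$ gives
$$\rho u=\tfrac12(1+z^n)\,C[\rho]u+\tfrac12(1-z^n)\,S[\rho]u .$$
So $|\rho u|^2\le|C[\rho]u|^2+|S[\rho]u|^2$ on the circle. Require that $u$ vanish at the points of $\Gamma$ where $|\rho|>1/30$, and that $C[\rho]u$ and $S[\rho]u$ lie in the subspace in (9). These are $O(r)$ linear conditions. They give
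$$\|C[\rho]u\|_X\le\tfrac1{30}\|u\|_X,\qquad \|S[\rho]u\|_X\le\tfrac2{30}\|u\|_Y\le\tfrac6{30}\|u\|_X .$$
The integral of $|u|^2\,d\mu$ over the bad intervals is then at most $\frac{111}{900}\varepsilon\|u\|_X^2\le\frac\varepsilon8\|u\|_X^2$. Applying this to both pairs, we obtain
$$\sum_{l\text{ bad}}|\alpha_lp(\zeta_l)+\beta_lq(\zeta_l)|^2\le\tfrac\varepsilon4\big(\|p\|^2+\|C^*q\|^2\big)\quad\text{for nearly all }(p,q).\tag{11}$$

Take a subspace of codimension $O(r)$ on which (7) and (11) hold and $\mathcal T_0$ vanishes. By (8), the only pair in it with $\alpha_lp(\zeta_l)+\beta_lq(\zeta_l)=0$ for all good $l$ is zero. So there are at least $2n-O(r)$ good indices. As $N\le2n$, only $O(r)$ are bad.

*Step 5. A rational function close to $v$.* By the off-diagonal block of (8), by (4) and by Step 4, the matrix $D\big[v-\sum_{l\text{ good}}\alpha_l\bar\beta_l\psi_{\zeta_l}\big]$ has rank $O(r)$. Lemma 1(b) gives
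$$v=R_1+\sum_{l\text{ good}}\alpha_l\bar\beta_l\psi_{\zeta_l}\quad\text{at nearly all points of }\Gamma,\qquad\deg R_1=O(r).$$
Let $x^+=(1+1/n)x$. For $\zeta=e^{it}\in I_x$ and $z\in\Gamma$,
$$\psi_\zeta(z)=i\sin nt\,\Big(\frac\zeta{x^+-z}-\frac12\Big)+O\big(n[z,x]^{-2}\big).$$
Indeed, both terms are $O(n)$ when $z$ is $x$ or one of its neighbours, and for other $z$ we use $|x^+-\zeta|=O(1/n)$. Substituting this and using (10) and (6), we get a rational function
$$F(z)=R_2(z)+\sum_{x\text{ good}}\frac{b_x}{z-x^+},\qquad|b_x|\le\frac{27\varepsilon|v(x)|}n,$$
where $R_2-R_1$ is constant, such that
$$F=v\,(1+O(\varepsilon))\quad\text{at nearly all points of }\Gamma.\tag{12}$$

*Step 6. Pairing poles with zeros.* Let $X_0$ be the set of good $x$ such that (12) holds at $x$ and $y(x)$, and such that $R_2$ is analytic with $|R_2'-R_2'(x)|\le\frac12|R_2'(x)|$ on $\Delta_x$. Nearly all $x$ belong to $X_0$. This follows from Lemma 3 applied to $R_2'$, and is clear if $R_2$ is constant.

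Fix $x\in X_0$, and put $y=y(x)$ and $F_x=F-b_x/(z-x^+)$. Distinct points of $X$ are at least $6/n$ apart. So (6) gives $(F_x-R_2)'=O(\varepsilon n|v(x)|)$ on $\Delta_x$. By (12), $F_x=v+O(\varepsilon|v(x)|)$ at $x$ and at $y$. As $x$ is smooth,
$$|R_2(y)-R_2(x)|\le\big(\tfrac1{100}+O(\varepsilon)\big)|v(x)| .$$
The left side is at least $\frac12|y-x||R_2'(x)|$, and $|y-x|\ge3/n$. Hence $|R_2'|\le n(\frac1{100}+O(\varepsilon))|v(x)|$ on $\Delta_x$. For small $\varepsilon_0$ it follows that $|F_x|\ge\frac12|v(x)|$ on $\Delta_x$.

Rouché's theorem on the circle $|z-x^+|=60\varepsilon/n$ now shows that $(z-x^+)F=(z-x^+)F_x+b_x$ has a zero $x^++\eta_x$ with $|\eta_x|<60\varepsilon/n$. Therefore
$$R_3=F\prod_{x\in X_0}\frac{z-x^+}{z-x^+-\eta_x}$$
has degree at most $\deg R_2+|X\setminus X_0|=O(r)$. Expanding the logarithms of the factors, we find on $\Gamma$
$$F=R_3\exp\big(\varphi+O(\varepsilon^2)\big),\qquad\varphi(z)=\sum_{x\in X_0}\frac{\eta_x}{x^+-z}.\tag{13}$$

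*Step 7. The oscillation of $\varphi$.* The $\Gamma\times X$ matrix $[1/(n(x^+-z))]$ has norm at most $2\sqrt2$. To see this, expand its entries as $\frac1n\sum_{k\ge0}z^k(x^+)^{-k-1}$. By orthogonality, the terms with $mn\le k<(m+1)n$ give a matrix of norm at most $2^{-m}\sqrt2$.

Let $I$ be an arc of $k$ points, and fix $z_0\in I$. There are $O(k)$ terms of $\varphi$ with $|x-z_0|\le10k/n$. By the norm bound, their sum has $\ell^2$-norm $O(\varepsilon\sqrt k)$, and hence mean modulus $O(\varepsilon)$ on $I$. The sum of the other terms varies on $I$ by
$$O(\varepsilon k)\sum_{[x,z_0]>10k}[x,z_0]^{-2}=O(\varepsilon).$$
Thus $\|\varphi\|_*=O(\varepsilon)$.

By Lemma 5, (12) and (13), we have $w=RR_3e^{\tilde\varphi}$ at nearly all points, where $\tilde\varphi=\varphi+O(\varepsilon)$ on $\Gamma$ and $\deg RR_3=O(r)$. Lemma 1(c) removes the exceptional points. $\square$

Claim III follows from Theorem 2.

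**Corollary 1.** *For any family of Toeplitz matrices with invertible $C_n$ and $S_n$, the following are equivalent.*

*(i) For each $\varepsilon>0$, $r_n(\varepsilon)$ is bounded over the family.*

*(ii) For each $\varepsilon>0$, $d_n(\varepsilon)$ is bounded over the family.*

*(iii) For each $\varepsilon>0$, both $(C_n^{-1}A_n)^*(C_n^{-1}A_n)$ and $(S_n^{-1}A_n)^*(S_n^{-1}A_n)$ have a bounded number of eigenvalues outside $[1-\varepsilon,1+\varepsilon]$.*

**Proof.** Theorem 2 shows that (i) and (ii) are equivalent, for either $P_n$. If (2) holds, then $(P_n^{-1}A_n)^*(P_n^{-1}A_n)-I$ is a matrix of norm at most $2\varepsilon+\varepsilon^2$ plus a matrix of rank at most $2\operatorname{rank}L_n$. This gives (iii), as in [4].

Assume (iii), and let $\varepsilon\le\frac12$. Put $h=\frac12(u+Zu)=C_n^{-1}A_nu=S_n^{-1}A_nZu$. On a subspace of bounded codimension, $\|h\|^2$ lies between $1-\varepsilon$ and $1+\varepsilon$ times each of $\|u\|^2$ and $\|Zu\|^2$. There the parallelogram law gives
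$$\|\tfrac12(Zu-u)\|^2=\tfrac12(\|u\|^2+\|Zu\|^2)-\|h\|^2\le\frac{\varepsilon}{1-\varepsilon}\|h\|^2\le3\varepsilon\|u\|^2 .$$
This proves (i). $\square$

We remark that Theorem 2 contains the main theorem of [4]. Under its hypotheses, the functions $w$ converge uniformly to a function without zeros. Taking $R=\sum_{|k|\le N}a_kz^{-k}$ with $N$ large gives $r_n(\varepsilon)\le2N$ for all $n>N$.

## §3 Superlinear Convergence Rate.

From now on, $A_n$ is of skew-Hermitian type, with generating function $f(\theta)=\sum a_ke^{-ik\theta}=a_0+ig(\theta)$ and $a_0\ne0$. Apply the conjugate gradient method to
$$(P_n^{-1}A_n)^*(P_n^{-1}A_n)x=(P_n^{-1}A_n)^*P_n^{-1}b .$$
Let $e_q$ be the error after $q$ steps, and put $|||e|||=\|P_n^{-1}A_ne\|$. For $g^{(\ell+1)}\in L^1$, Theorem 3 of [4] gives a reduction of order $c^q/(q!)^{\ell}$. Related bounds for Hermitian systems were obtained by polynomial approximation in [9]. Rational approximation gains one in the exponent. Only Theorem 1 is needed for this.

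**Theorem 3.** *Let $a_0\neq0$ be real, let $\ell\ge1$ be an integer, and let the periodic distributional derivative $g^{(\ell+1)}$ be a finite measure. Then for $P_n=C_n$ or $S_n$, and for all $n$ and $q$,*
$$|||e_q|||\le\frac{c^q}{(q!)^{\ell+1}}\,|||e_0|||,$$
*where $c$ depends only on $f$ and $\ell$.*

**Proof.** The letter $c$ denotes varying constants that depend only on $f$ and $\ell$. Let $1\le k\le n$.

Popov's theorem [18, Ch. 5] states that a function on $[-1,1]$ whose $(\ell+1)$-th derivative is a finite measure has rational approximants of degree at most $k$ with uniform error $O(k^{-\ell-1})$. To transfer this to the circle, split $f$ by a smooth partition of unity into pieces supported in intervals shorter than $\pi$. After a rotation, such a piece $h$ is supported inside $(-\pi/2,\pi/2)$, and
$$h(\theta)=h_1(\sin\theta)+\cos\theta\;h_2(\sin\theta),\qquad h_1(s)=\tfrac12h(\arcsin s),\quad h_2(s)=\frac{h_1(s)}{\sqrt{1-s^2}} .$$
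Popov's theorem applies to $h_1$ and $h_2$. So there is a rational function $Q$ of degree at most $ck$ with $|f(\theta)-Q(e^{i\theta})|\le ck^{-\ell-1}$.

We next estimate $f-w$ on $\Gamma$. Its part with positive frequencies is the convolution of a fixed finite measure with $\sum_{j\ge n}j^{-\ell-1}e^{ijt}$. With $\rho=(1+5/n)^{-1}$, write this kernel as
$$\frac{n^{-\ell-1}e^{int}}{1-\rho e^{it}}+E(t).$$
The Fourier coefficients of $E$ are $j^{-\ell-1}-n^{-\ell-1}\rho^{j-n}$ for $j>n$, and zero for $j\le n$. Their absolute sum is at most $cn^{-\ell}$, and that of their second differences is at most $cn^{-\ell-2}$. Hence $|E(t)|\le cn^{-\ell}[1,e^{it}]^{-2}$. The contribution of $E$ thus has absolute sum at most $cn^{-\ell}$ over $\Gamma$, and it exceeds $k^{-\ell-1}$ at no more than $cn^{-\ell}k^{\ell+1}\le ck$ points.

The first term of the kernel contributes $n^{-\ell-1}z^n\hat\nu(z)$, where $\nu$ is a measure of total variation at most $c$ on the circle of radius $1+5/n$. By Lemma 3 with $\lambda=n^\ell k^{-\ell-1}$, this too exceeds $k^{-\ell-1}$ at no more than $ck$ points. The negative frequencies are treated in the same way.

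So $|w-Q|\le ck^{-\ell-1}$ at all but $ck$ points of $\Gamma$. Since $|w|\ge|a_0|$, Lemma 1(c) and Theorem 1 give $r_n(ck^{-\ell-1})\le ck$ once $k$ exceeds a constant. The matrices $A_n$, $P_n$ and their inverses have norms at most $c$, because $\sum|a_k|<\infty$ and $A_n$, $P_n$ have Hermitian part $a_0I$. It follows that $\sigma_j(P_n^{-1}A_n-I)\le cj^{-\ell-1}$ for all $j$.

Order the eigenvalues $\lambda_j$ of the normalized matrix by decreasing distance from $1$. As in Corollary 1, $|\lambda_j-1|\le cj^{-\ell-1}$, and also $\lambda_j\ge1/c$. For $q<n$, the polynomial $\prod_{j\le q}(1-t/\lambda_j)$ equals $1$ at $t=0$ and vanishes at $\lambda_1,\dots,\lambda_q$. At the other eigenvalues its modulus is at most
$$\prod_{j\le q}\frac{2|\lambda_j-1|}{\lambda_j}\le\frac{c^q}{(q!)^{\ell+1}} .$$
The minimizing property of the conjugate gradient method gives the result. For $q\ge n$ we have $e_q=0$. $\square$

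## §4 Examples.

We apply Corollary 1 to two problems that lie outside the scope of [4].

**Problem 1.**

Fix a real $a_0\ne0$ and let $a_k=i/|k|$ for $k\ne0$. Then $f(\theta)=a_0-2i\log|2\sin(\theta/2)|$ is unbounded. Up to the factor $i$ and the order of the columns, a corner of $C_n-A_n$ is the Hilbert matrix of order $\lfloor n/2\rfloor$. The infinite Hilbert matrix is not compact. So for small $\varepsilon$, the matrix $C_n-A_n$ is not a sum of a matrix of norm at most $\varepsilon$ and a matrix of bounded rank. Nevertheless, (2) holds with bounded rank for every $\varepsilon>0$.

To see this, note that summation by parts gives $|f-w|=O(1/(n|\theta|))$ for $0<|\theta|\le\pi$. Hence $|w/f-1|\le\varepsilon$ at all but a bounded number of points of $\Gamma$. As $\theta f'/f\to0$ at the origin, there is $\delta>0$ with $|f'/f|\le\varepsilon/|\theta|$ for $0<|\theta|\le\delta$. Write $f=f_1e^\varphi$, where $f_1(\theta)=f(\max(|\theta|,\delta))$ and
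$$|\varphi(\theta)-\varphi(\theta')|\le\varepsilon\,\big|\log|\theta/\theta'|\big| .$$
Set $\varphi(0)=\varphi(\pi/n)$. The sequence $\log\max(|j|,1)$, $-n<j\le n$, has mean oscillation $O(1)$, so $\|\varphi\|_*=O(\varepsilon)$. The function $f_1$ is continuous and has no zeros, so a fixed trigonometric polynomial approximates it with relative error $\varepsilon$. By Lemma 1(c), $d_n(O(\varepsilon))$ is bounded, and Corollary 1 applies.

**Problem 2.**

Fix $g$ and let $a_0$ vary, as happens when the time step of a hyperbolic problem is changed. Since $g$ has mean zero, it changes sign, and $\min|f|\to0$ as $a_0\to0$. The next result uses both inequalities of Theorem 2.

**Theorem 4.** *Let $g\not\equiv0$ be real, $2\pi$-periodic, infinitely differentiable and of mean zero, and let $f=a_0+ig$. Then $r_n(\varepsilon)$ is bounded, for each $\varepsilon>0$, independently of $n$ and of the real number $a_0\ne0$ if and only if every zero of $g$ has finite order.*

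**Proof.** Suppose that the zeros $\theta_j$ have finite orders $m_j$. They are finite in number, and $\sum m_j$ is even by periodicity. So $p=\prod_j\sin^{m_j}\frac12(\theta-\theta_j)$ is a trigonometric polynomial, and $h=g/p$ is continuous without zeros. Choose a real trigonometric polynomial $h_1$ with $|h/h_1-1|\le\varepsilon$, and put $R=a_0+iph_1$. Then
$$|R|\ge|ph_1|,\qquad|w-R|\le\varepsilon|ph_1|+|w-f| .$$
Let $m=\max m_j$. We have $|w-f|\le cn^{-m}$, and $|ph_1|$ is at least $c'$ times the $m$-th power of the distance to the zeros. Neither constant depends on $n$ or $a_0$. Hence $|w/R-1|\le2\varepsilon$ at all but a bounded number of points of $\Gamma$. Lemma 1(c) and Corollary 1 give the uniform bound.

Conversely, suppose that the ranks are uniformly bounded. By Corollary 1, there is $d$ such that for all $n$ and $a_0$ we have $w=Re^\varphi$ with $\deg R\le d$ and $\|\varphi\|_*\le1$. Let $J$ be any interval of the circle of small length $\delta$. Let $J'$ be an interval of the same length on which $|g|\ge\frac12\max|g|$.

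For large $n$, more than half of the points of $\Gamma\cap J$ are at distance at least $\delta/(100(d+1))$ from all zeros and poles of $R$. At least two thirds of them satisfy $|\varphi-\varphi_{\Gamma\cap J}|\le3$. Choose a point $z$ with both properties, and choose $z'\in\Gamma\cap J'$ in the same way. By (3), $|\varphi(z')-\varphi(z)|=O(\log(1/\delta))$. Each zero or pole contributes a factor of at most $1+200(d+1)/\delta$ to $|R(z')/R(z)|$. Thus $|w(z)|\ge\delta^{\kappa}|w(z')|$, where $\kappa$ depends only on $d$.

Letting $n\to\infty$ and then $a_0\to0$, we get $\max_J|g|\ge\frac12\delta^\kappa\max|g|$. This excludes a zero of infinite order. $\square$
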